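\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{observation}[theorem]{Observation}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{construction}[theorem]{Construction}
\theoremstyle{definition}
\newtheorem*{definition}{Definition}
\numberwithin{equation}{section}

\DeclareMathOperator{\Dim}{Dim}
\DeclareMathOperator{\dimloc}{dim_{loc}}
\DeclareMathOperator{\Dimloc}{Dim_{loc}}
\DeclareMathOperator{\K}{K}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\Err}{Err}
\DeclareMathOperator{\cred}{cr}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\bkappa}{\boldsymbol{\kappa}}
\newcommand{\bm}{\mathbf{m}}

\title{Approximating Algorithmic Dimensions by Outer Measures\\without the Halting Problem}
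\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Lutz and Lutz showed that the algorithmic dimensions of points in $\R^n$ are the local dimensions of certain lower semicomputable outer measures. We determine how closely this identity can be approximated, uniformly over all points, by an outer measure computed from an oracle that does not compute the halting problem. For lower local dimension, the least possible error is $n/2$ for finite Borel measures,
\[n\cdot\max\left\{\frac{3-\sqrt5}{2},\ \frac{n-1}{2n-1}\right\}\]
for strongly finite outer measures, and $0$ for arbitrary finite outer measures. For upper local dimension it is $n/2$ in all three classes. A low oracle attains each of these bounds. For lower local dimension we also find the infimal error of each individual oracle. In the first two classes it takes every value between the stated threshold and $n$.
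\end{abstract}

\section{Introduction}

The algorithmic dimensions $\dim(x)$ and $\Dim(x)$ of a point $x\in\R^n$ are defined by Kolmogorov complexity~\cite{Lutz03,Mayo02,AHLM07}. The local dimensions of an outer measure at $x$ are defined by the masses of small balls. N.~Lutz~\cite{Lutz17} found an outer measure $\bkappa$ for which the two notions agree everywhere, and J.~Lutz and N.~Lutz~\cite{LL} proved that they agree for every \emph{locally optimal} outer measure. Such outer measures are lower semicomputable, and hence computable from the halting problem $\emptyset'$. They are also \emph{strongly finite}: they are supported on $\Q^n$ and have summable point masses. Some, like Levin's $\bm$, are Borel measures. Others, like $\bkappa$, are far from additive.

We ask how much of this theorem survives if the outer measure must be easier to compute. One inequality survives intact. A low oracle can compute a lower bound for Kolmogorov complexity that satisfies Kraft's inequality (see~\cite{GMN}), and with it a finite measure whose local dimensions never exceed the algorithmic dimensions. The difficulty is to keep the local dimensions from being too small.

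Our main theorem settles the two-sided problem. Let
\[\gamma_n=\max\left\{\frac{3-\sqrt5}{2},\ \frac{n-1}{2n-1}\right\},\]
so that $\gamma_1=\gamma_2=0.3819\ldots$, $\gamma_3=2/5$, $\gamma_4=3/7$, and so on. The table gives the least worst-case error among outer measures $\mu$ that are computable from some oracle $A\not\geq_T\emptyset'$.
\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{l|cc}
 & $\sup_x|\dimloc\mu(x)-\dim(x)|$ & $\sup_x|\Dimloc\mu(x)-\Dim(x)|$\\\hline
finite Borel measures & $n/2$ & $n/2$\\
strongly finite outer measures & $\gamma_n n$ & $n/2$\\
finite outer measures & $0$ & $n/2$
\end{tabular}
\end{center}
Each entry is attained with a low oracle, and the entry $0$ is attained with no oracle. Thus lower semicomputability can be improved to computability if one gives up strong finiteness and upper dimension, while keeping either of them forces a large error. The table also shows that nonadditive outer measures approximate algorithmic dimension strictly better than measures do, a difference that is invisible in the theorem of Lutz and Lutz.

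The constants arise as follows. An oracle that cannot solve the halting problem, in giving mass to the compressible cubes, also gives mass to some incompressible ones. We show how to protect the points \emph{inside} these cubes from the mistake. Points that repeatedly pass \emph{near} them cannot be fully protected. A count of cubes then gives the constant $(3-\sqrt5)/2$, and an isoperimetric argument gives $(n-1)/(2n-1)$.

The closest earlier work that we know concerns strings and sequences. Greenberg, Miller, and Nies~\cite{GMN} studied oracles that compute one-sided bounds for Kolmogorov complexity and for the optimal supermartingale. Ishkuvatov, Musatov, and Shen~\cite{IMS} showed that sufficiently good two-sided approximations of Kolmogorov complexity compute $\emptyset'$. Our hypothesis constrains only a limit inferior or superior at each point, so it supplies no such approximation at any particular scale. Hitchcock, Lutz, and Terwijn~\cite{HLT} located the level sets of the algorithmic dimensions in effective Borel hierarchies.

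Section~\ref{sec:def} gives the definitions. Section~\ref{sec:rates} assigns each oracle a \emph{covering rate} in $[0,1]$ and shows that every rate occurs. Section~\ref{sec:lower} proves the lower bounds. Section~\ref{sec:upper} gives matching constructions and the main theorem, which expresses each oracle's infimal error for lower local dimension in terms of its covering rate. Section~\ref{sec:p2s} draws consequences for point-to-set principles.

\section{Dimensions and Their Approximation}\label{sec:def}

We write $\K$ for prefix Kolmogorov complexity and refer to~\cite{DH} for standard computability theory. Logarithms are base 2, and $B(x,\delta)$ is an open Euclidean ball. For $x\in\R^n$, let $\K_r(x)=\min\{\K(q)\mid q\in\Q^n\cap B(x,2^{-r})\}$ and
\[\dim(x)=\liminf_{r\to\infty}\frac{\K_r(x)}{r},\qquad \Dim(x)=\limsup_{r\to\infty}\frac{\K_r(x)}{r}.\]
These quantities are never relativized in this paper. For a finite outer measure $\mu$ on $\R^n$, let
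\[\dimloc\mu(x)=\liminf_{r\to\infty}\frac{-\log\mu(B(x,2^{-r}))}{r},\qquad \Dimloc\mu(x)=\limsup_{r\to\infty}\frac{-\log\mu(B(x,2^{-r}))}{r}.\]
Multiplying the radii by a constant does not change these limits. Following~\cite{LL}, we call $\mu$ \emph{strongly finite} if $\mu(\R^n\setminus\Q^n)=0$ and $\sum_{q\in\Q^n}\mu(\{q\})<\infty$.

\begin{definition}
The \emph{error} and \emph{strong error} of $\mu$ are
\[\err(\mu)=\frac1n\sup_{x\in\R^n}|\dimloc\mu(x)-\dim(x)|,\qquad \Err(\mu)=\frac1n\sup_{x\in\R^n}|\Dimloc\mu(x)-\Dim(x)|.\]
\end{definition}

\begin{definition}
A finite outer measure $\mu$ is \emph{$A$-computable} if, given $q\in\Q^n$ and rationals $\delta,\varepsilon>0$, the oracle $A$ computes a rational $v$ with
\[\mu(B(q,\delta))-\varepsilon\leq v\leq\mu(B(q,2\delta))+\varepsilon.\]
\end{definition}

This requirement is deliberately weak. It holds for Borel measures that are $A$-computable in the usual sense. The outer measures that we construct satisfy more: their values on rational balls and on finite subsets of $\Q^n$ are uniformly $A$-computable reals.

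Let $\bm(E)=\sum_{q\in E\cap\Q^n}\bm(q)$, where $\bm(q)$ is the universal a priori probability of $q$. This is a strongly finite, $\emptyset'$-computable Borel measure. We use the following case of the theorem of Lutz and Lutz.

\begin{theorem}[\cite{LL}]\label{thm:LL}
$\err(\bm)=\Err(\bm)=0$.
\end{theorem}

Let $\Sigma=\{0,1\}^n$. A string $w\in\Sigma^r$ names a half-open dyadic cube $Q_w\subseteq[0,1)^n$ of \emph{level} $r=|w|$, with side $2^{-r}$ and center $c_w$. We write $u\sqsubseteq w$ when $u$ is a prefix of $w$. A sequence $X\in\Sigma^\infty$ is an \emph{address} of the unique point $x$ that lies in $\overline{Q_w}$ for all $w\sqsubseteq X$. Given $r$, a cube of level $r$ near $x$ and a rational $2^{-r}$-approximation of $x$ can be obtained from each other with $O(1)$ extra bits. Hence
\[\K(w)=\K_{|w|}(x)+O(\log|w|)\qquad\text{for }w\sqsubseteq X.\]

\section{Covering Rates}\label{sec:rates}

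To assign large masses to compressible cubes, an oracle must be able to confine them to a small set. The next definition quantifies this ability.

\begin{definition}
An \emph{$s$-cover} of length $m$ is a set $T\subseteq\{0,1\}^m$ with $|T|\leq2^{m-1}$ that contains every $y\in\{0,1\}^m$ with $\K(y)\leq sm$. The \emph{covering rate} $\rho(A)$ is the supremum of all $s\in[0,1]$ such that $A$ computes an $s$-cover of length $m$ from each sufficiently large $m$.
\end{definition}

Clearly $\rho(A)=1$ if $A\geq_T\emptyset'$. Also $\rho(\emptyset)=0$, since the first string outside a computable cover has complexity $O(\log m)$.

A cover is only required to exclude half of the strings. Dispersers, in the sense of Sipser~\cite{Sips88}, convert covers into much smaller sets.

\begin{lemma}\label{lem:g}
If $s=0$ or $0<s<\rho(A)$, then $A$ computes a function $g:\Sigma^*\to\N$ such that, for all $w$, $r$, and $\ell$,
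\[g(w)\leq n|w|,\qquad |\{w\in\Sigma^r\mid g(w)\leq\ell\}|\leq2^{\ell+1},\qquad s\,g(w)\leq\K(w)+O(\log|w|).\]
In particular, $\sum_{w\in\Sigma^r}2^{-g(w)}=O(r)$.
\end{lemma}
\begin{proof}
If $s=0$, take $g(w)=n|w|$. Otherwise, let $A$ compute sets $T_\ell\subseteq\{0,1\}^\ell$ of size at most $2^{\ell-1}$ that are $s$-covers for all large $\ell$.

For $1\leq\ell\leq nr$, there are maps $h_1,\ldots,h_{nr+2}:\Sigma^r\to\{0,1\}^\ell$ such that, for every $T\subseteq\{0,1\}^\ell$ of size at most $2^{\ell-1}$, fewer than $2^\ell$ strings have all their images in $T$. Indeed, by a union bound over $T$ and over sets of $2^\ell$ strings, random maps fail with probability at most $2^{2^\ell}2^{nr2^\ell}2^{-(nr+2)2^\ell}<1$. Find such maps by exhaustive search.

For $w\in\Sigma^r$, let $g(w)$ be the least $\ell$ for which all the images of $w$ lie in $T_\ell$, or $nr$ if there is none. The first two properties follow. Each image of $w$ has complexity at most $\K(w)+c\log r$ for a constant $c$, so $g(w)\leq\lceil(\K(w)+c\log r)/s\rceil$ for large $r$.
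\end{proof}

The factor $s$ in this lemma cannot in general be removed, by the next theorem. The idea of forcing with $\Pi^0_1$ classes whose members can be merged comes from Greenberg, Miller, and Nies~\cite{GMN}. We add a counting argument that fixes the rate.

\begin{theorem}\label{thm:rates}
For every $\rho\in[0,1]$ there is an oracle $A\not\geq_T\emptyset'$ with $\rho(A)=\rho$. For $\rho=1$ there is a low one.
\end{theorem}
\begin{proof}
A \emph{guess} of level $\ell$ is a set of at most $2^\ell$ binary strings of length at most $\ell^2$. It is \emph{correct} if it contains every string of length at most $\ell^2$ and complexity at most $\ell$. There are at most $2^{(\ell^2+1)2^\ell}$ guesses of level $\ell$. An \emph{array} is a sequence $H=(H_\ell)$ in which $H_\ell$ is a set of guesses of level $\ell$. Arrays form a computably bounded space, and we take their unions and inclusions levelwise.

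The arrays consisting of a single correct guess at each level form a nonempty $\Pi^0_1$ class $\cP_0$. If an array $A$ includes a member of $\cP_0$ and $|A_\ell|\leq2^{b\ell}$ for all large $\ell$, then
\begin{equation}\label{eq:rate}
\rho(A)\geq1/(1+b).
\end{equation}
To see this, take a rational $0<s<1/(1+b)$. For large $m$, the strings of length $m$ occurring in the guesses of $A_{\lceil sm\rceil}$ form an $s$-cover. The low basis theorem~\cite{JS72} gives a low member of $\cP_0$, which settles the case $\rho=1$. The empty oracle settles $\rho=0$.

Let $0<\rho<1$. An oracle with this rate cannot compute $\emptyset'$. A \emph{condition} $(\cP,N,k,b)$ consists of a rational $b>1/\rho-1$, integers $N$ and $k\leq2^{bN}$, and a nonempty $\Pi^0_1$ class $\cP$ of arrays that all agree below level $N$ and have at most $k$ guesses at each other level. An array $A$ \emph{enlarges} $H\in\cP$ if $A\supseteq H$, the two agree below level $N$, and $|A_\ell|\leq2^{b\ell}$ for $\ell\geq N$. It \emph{obeys} the condition if it enlarges a member of $\cP$. The obeying arrays form a nonempty compact set, and a \emph{refinement} is a condition whose obeying arrays belong to this set.

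We start from a condition $(\cP_0,0,1,b)$. We can refine any condition so as to bring $b$ arbitrarily close to $1/\rho-1$, by increasing $N$ and keeping only the members of $\cP$ that agree below the new $N$ with one fixed member. By~\eqref{eq:rate} and compactness, it remains to prove the following claim.

\medskip
\emph{Given a condition, a Turing functional $\Phi$, and a rational $s>\rho$, for every sufficiently large $m$ there is a refinement such that $\Phi^A(m)$ is not an $s$-cover of length $m$ for any obeying $A$.}
\medskip

Choose a rational $s'$ with $\rho<s'<\min\{s,1\}$. Since $bs'>1-\rho>1-s'$, there is a rational $\delta<s'$ with $b\delta>1-s'$. Let $M=2^{\lceil s'm\rceil}$. For each $M$-tuple $z$ of $m$-bit strings, let $\cP_z$ be the class of $H\in\cP$ having no enlargement $A$ for which $\Phi^A(m)$ is a set of size at most $2^{m-1}$ that omits an entry of $z$. Any finite initial part of an enlargement can be completed with the levels of $H$. So $\cP_z$ is $\Pi^0_1$ uniformly in $m$ and $z$, and its emptiness is a c.e.\ event.

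\emph{Case 1: some $\cP_z$ is empty.} Take the first such $z$ to be discovered. Its entries have complexity at most $s'm+O(\log m)\leq sm$. Take $H\in\cP$, an enlargement $A$ witnessing $H\notin\cP_z$, and $N'\geq N$ beyond the use of $\Phi^A(m)$. Form $\cP'$ from the members of $\cP$ that agree with $H$ below $N'$ by replacing those levels with the levels of $A$. Then $(\cP',N',k,b)$ is the required refinement.

\emph{Case 2: every $\cP_z$ is nonempty.} Let $N'=\lceil\delta m\rceil\geq N$. The members of $\cP$ have at most $2^{O(m^22^{\delta m})}=2^{o(M)}$ restrictions to the levels below $N'$. Hence one restriction $\pi$ extends to a member of $\cP_z$ for all $z$ in a set $Z$ containing a $2^{-o(M)}$ fraction of the tuples.

Fix any $V\subseteq\{0,1\}^m$ with $|V|\leq2^{m-1}$. Each entry of a random tuple avoids $V$ and all earlier entries with conditional probability at least $1/4$. By the Chernoff bound, all but a $2^{-\Omega(M)}$ fraction of the tuples have at least $M/8$ distinct entries outside $V$, so some tuple in $Z$ does. We can therefore greedily choose $z_1,\ldots,z_L\in Z$, with $L=O(2^{(1-s')m})$, having more than $2^{m-1}$ distinct entries in total. Let
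\[\cP'=\{H^1\cup\cdots\cup H^L\mid H^i\in\cP_{z_i}\text{ and }H^i\text{ extends }\pi\text{ for each }i\}.\]
This is a computable image of a computably bounded $\Pi^0_1$ class, so it is $\Pi^0_1$. For large $m$ we have $kL\leq2^{bN'}$, so $(\cP',N',kL,b)$ is a condition. Any $A$ obeying it enlarges a member of each $\cP_{z_i}$ in the sense of the old condition. If $\Phi^A(m)$ were a set of size at most $2^{m-1}$, it would thus contain every entry of every $z_i$, which is impossible.
\end{proof}

\section{Lower Bounds}\label{sec:lower}

We compute the halting problem by the following form of the standard Berry paradox argument.

\begin{lemma}\label{lem:halt}
Let $(V_k)$ be a computable sequence of finite sets of strings, let $W_k\subseteq V_k$ be uniformly c.e., and let $L_k\subseteq V_k$ be uniformly $A$-c.e. Suppose that, for all large $k$, we have $W_k\neq V_k$ and $\K(w)>\sqrt k$ for every $w\in L_k$. If $A\not\geq_T\emptyset'$, then $W_k\cup L_k\neq V_k$ for infinitely many $k$.
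\end{lemma}
\begin{proof}
Otherwise $A$ computes, for large $k$, a time $t(k)$ by which each member of $V_k$ has appeared in $W_k$ or $L_k$. Suppose that $k$ enters $\emptyset'$ at a time $h>t(k)$. The first member of $V_k$ that has not appeared in $W_k$ by time $h$ belongs to $L_k$ and has complexity $O(\log k)$. This can happen for only finitely many $k$, so $A\geq_T\emptyset'$.
\end{proof}

\begin{observation}\label{obs:heavy}
Let $\mu$ be an $A$-computable finite outer measure, let $\theta\in(0,1)$ be rational, and let $C=3n+2$. There is an $A$-computable set of \emph{heavy} strings such that, for all $w\in\Sigma^r$ and $x\in\overline{Q_w}$,
\begin{align*}
w\text{ is heavy}&\implies\mu(B(x,C2^{-r}))\geq2^{-\theta nr-2},\\
w\text{ is not heavy}&\implies\mu(B(x,2^{-r}))\leq2^{-\theta nr}.
\end{align*}
If $\mu$ is strongly finite or is a Borel measure, then $O(2^{\theta nr})$ strings of length $r$ are heavy.
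\end{observation}
\begin{proof}
Let $\beta=2^{-\lceil\theta nr\rceil}$. Compute the value $v$ for $q=c_w$, $\delta=(n+1)2^{-r}$, and $\varepsilon=\beta/4$, and call $w$ heavy if $v\geq3\beta/4$. Both implications follow from monotonicity. For the count, the balls $B(c_w,C2^{-r})$ have bounded overlap, and a strongly finite $\mu$ is bounded above by the finite Borel measure with the same point masses.
\end{proof}

We first treat upper local dimension, where the count is not needed.

\begin{theorem}\label{thm:stronglower}
If $A\not\geq_T\emptyset'$, then every $A$-computable finite outer measure $\mu$ has $\Err(\mu)\geq1/2$.
\end{theorem}
\begin{proof}
Suppose that $\Err(\mu)<1/2$, and take $\theta=1/2$. For an address $X$ of a point $x$,
\begin{equation}\label{eq:sep}
\Dim(x)=0\implies\text{all but finitely many prefixes of $X$ are heavy}\implies\Dim(x)<n.
\end{equation}
Write $\sigma\to\tau$ if $\tau=\sigma0^kz$, where $k>|\sigma|$, $z\in\Sigma^{k^2}$, and $\K(z)\leq\sqrt k$. This relation is c.e. Along an infinite chain the parameter $k$ at least doubles at each step, and a prefix $w$ of the limit meets only blocks $z$ with $k\leq|w|$. So $\K(w)=O(\sqrt{|w|})$, and the limit addresses a point with $\Dim(x)=0$.

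Call $\sigma$ \emph{stable} if, for every chain $\sigma\to\cdots\to\tau$, all prefixes of $\tau$ longer than $\sigma$ are heavy. Instability is $A$-c.e. Some string is stable, since otherwise we could concatenate chains to violate the first implication in~\eqref{eq:sep}.

Fix a stable $\sigma$. For $k>|\sigma|$, let $V_k=\Sigma^{k^2}$ and $W_k=\{z\in V_k\mid\K(z)<nk^2\}$. Let $L_k$ be the set of $z\in V_k$ such that $\sigma0^kz$ is unstable or has a nonheavy prefix longer than $\sigma$. By stability, $\K(z)>\sqrt k$ for all $z\in L_k$. Lemma~\ref{lem:halt} gives $z\in V_k\setminus(W_k\cup L_k)$ for arbitrarily large $k$. The string $\tau=\sigma0^kz$ is then stable, its new prefixes are heavy, and $\K(\tau)\geq(n-o(1))|\tau|$ as $k\to\infty$.

Repeating this step with sufficiently large $k$ each time yields a point with $\Dim(x)=n$ and an address whose long prefixes are all heavy. This violates the second implication in~\eqref{eq:sep}.
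\end{proof}

We turn to lower local dimension. In Lemmas~\ref{lem:baire}--\ref{lem:boundary}, $\mu$ is $A$-computable and is either strongly finite or a finite Borel measure, and $s,\theta\in(0,1)$ are rationals such that
\begin{equation}\label{eq:H}
\dim(x)\leq sn\implies\dimloc\mu(x)<\theta n\qquad\text{for all }x\in\R^n.
\end{equation}
Let $\lambda$ be Lebesgue measure. The heavy cubes of level $r$ have total volume $O(2^{-(1-\theta)nr})$, so we may fix $r_0$ such that
\[F=[0,1)^n\setminus\bigcup\{Q_w\mid w\text{ is heavy and }|w|\geq r_0\}\]
has positive volume. The same estimate shows that the densities $\varphi(w)=\lambda(F\cap Q_w)/\lambda(Q_w)$ are uniformly $A$-computable. Call $w$ \emph{live} if $\varphi(w)>0$. A live string has no heavy prefix of length at least $r_0$.

\begin{lemma}\label{lem:baire}
There is a string $\sigma$ with $|\sigma|\geq r_0$ and $\varphi(\sigma)>3/4$ such that $\K(w)>sn|w|$ for every live $w\sqsupseteq\sigma$. Moreover, $\rho(A)\geq s$.
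\end{lemma}
\begin{proof}
If every live string had a live proper extension $w$ with $\K(w)\leq sn|w|$, then iteration would give a point with $\dim(x)\leq sn$ and $\dimloc\mu(x)\geq\theta n$, contrary to~\eqref{eq:H}. So some live string has no such extension. The Lebesgue density theorem lets us extend it to a suitable $\sigma$.

Given $r$, the oracle $A$ computes a set $T\subseteq\Sigma^r$ that contains all $z$ with $\varphi(\sigma z)=0$ and only $z$ with $\varphi(\sigma z)<1/2$. Since $\varphi(\sigma)>3/4$, this set contains less than half of $\Sigma^r$. It contains every $z$ with $\K(z)\leq snr-O(1)$. With $r=\lfloor m/n\rfloor$, the $m$-bit strings whose first $nr$ bits lie in $T$ therefore form an $s'$-cover, for each fixed $s'<s$ and all large $m$.
\end{proof}

We will build a point of large algorithmic dimension by controlling
\[d(w)=2^{n|w|}\sum_{v\sqsupseteq w}2^{-\K(v)}.\]
This function is positive and lower semicomputable, and $\K(w)\geq n|w|-\log d(w)$. It is a supermartingale: its average over the children of $w$ is at most $d(w)$. Call a string $u\sqsupseteq\sigma$ \emph{balanced} if $1/2<\varphi(u)\leq1-2^{-n-1}$.

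\begin{lemma}\label{lem:moves}
Let $\tau\sqsupseteq\sigma$ satisfy $\varphi(\tau)>1/2$.
\begin{enumerate}[(i)]
\item There are arbitrarily long $u\sqsupseteq\tau$ with $\varphi(u)>1/2$ and $d(w)\leq4d(\tau)$ for all $\tau\sqsubseteq w\sqsubseteq u$.
\item If $A\not\geq_T\emptyset'$, there is a balanced $u\sqsupseteq\tau$ with $d(w)\leq2d(\tau)$ for all $\tau\sqsubseteq w\sqsubseteq u$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) By Ville's inequality, the cubes $Q_w\subseteq Q_\tau$ with $d(w)>4d(\tau)$ fill at most a quarter of $Q_\tau$. Take long prefixes of the address of a density point of $F\cap Q_\tau$ that lies outside these cubes.

(ii) Fix a rational $b$ with $d(\tau)<b<2d(\tau)$. Let $V_k$ be the set of extensions of $\tau$ of length $k$. Let $W_k$ consist of those with a prefix $w\sqsupseteq\tau$ such that $d(w)>b$, and let $L_k$ consist of the live ones. The supermartingale property gives $W_k\neq V_k$. By Lemmas~\ref{lem:halt} and~\ref{lem:baire}, some string in some $V_k\setminus W_k$ has density $0$. On the path from $\tau$ to this string, let $u$ be the parent of the first string of density at most $1/2$. Then $u$ is balanced.
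\end{proof}

A balanced cube contains many heavy cubes. The resulting bound on its mass depends on whether $\mu$ is additive.

\begin{lemma}\label{lem:near}
If $u\in\Sigma^r$ is balanced and $x\in\overline{Q_u}$, then
\[\mu(B(x,2C2^{-r}))\geq2^{-\theta nr/(1-\theta)-O(\log r)}.\]
If $\mu$ is a Borel measure, then $\mu(B(x,2C2^{-r}))=\Omega(2^{-\theta nr})$.
\end{lemma}
\begin{proof}
Heavy proper subcubes fill at least a $2^{-n-1}$ fraction of $Q_u$. Since $\sum_{k\geq1}k^{-2}<2$, there is a $k\geq1$ such that $u$ has at least $2^{nk-n-2}/k^2$ heavy extensions $w$ of length $r+k$. Each ball $B(c_w,C2^{-r-k})$ lies in $B(x,2C2^{-r})$ and has mass at least $2^{-\theta n(r+k)-2}$.

Observation~\ref{obs:heavy} gives $2^{nk}/k^2=O(2^{\theta n(r+k)})$, so $r+k\leq r/(1-\theta)+O(\log r)$. A single ball now gives the first bound. If $\mu$ is a Borel measure, then bounded overlap gives a total mass of $\Omega(2^{(1-\theta)nk}k^{-2}2^{-\theta nr})=\Omega(2^{-\theta nr})$.
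\end{proof}

When $n\geq2$, we can also move right next to a heavy cube, at the cost of some of the information in one coordinate.

\begin{lemma}\label{lem:boundary}
Let $n\geq2$ and $\theta n/(n-1)<\delta<1$. If $r$ is sufficiently large, then every balanced $u\in\Sigma^r$ has an extension $u'$ of length $J=\lfloor r/(1-\delta)\rfloor$ with the following properties.
\begin{enumerate}[(i)]
\item $\varphi(u')>1/2$.
\item $d(w)\leq r^22^{\delta|w|}d(u)$ for all $u\sqsubseteq w\sqsubseteq u'$.
\item For some $m>r$, every $x\in\overline{Q_{u'}}$ satisfies $\mu(B(x,2C2^{-m}))\geq2^{-\theta nm-2}$.
\end{enumerate}
\end{lemma}
\begin{proof}
Call a subcube $Q_w\subseteq Q_u$ of level $j$ an \emph{obstacle} if either $j>J$ and $w$ is heavy, or $j\leq J$ and $d(w)>r^22^{j-r}d(u)$. The \emph{shadow} of a set in a coordinate direction is its projection along that direction onto a face of $Q_u$. We normalize the face to have measure $1$, so that a cube of level $j$ has a shadow of measure $2^{-(n-1)(j-r)}$.

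For $j>J$ we have $j-r>\delta j$, so the obstacles of level $j$ have total shadow $O(2^{(\theta n-(n-1)\delta)j})$. For $j\leq J$, Markov's inequality allows at most $2^{(n-1)(j-r)}/r^2$ obstacles of level $j$, with total shadow at most $r^{-2}$. Summing over $j$, the union of all obstacles has shadow $o(1)$ in each direction as $r\to\infty$.

Let $H$ be the union of the heavy subcubes of $Q_u$ of level at most $J$. Since $u$ is balanced and the obstacles have relative volume $o(1)$, the relative volume of $H$ is between $2^{-n-2}$ and $1/2$. A \emph{column} is a row of $2^{J-r}$ cubes of level $J$ that crosses $Q_u$ in a coordinate direction. It is \emph{mixed} if it has cubes both inside and outside $H$.

Choose two cubes of level $J$ in $Q_u$ independently and uniformly. With probability at least $2^{-n-3}$, the first is inside $H$ and the second is not. Change the first into the second one coordinate at a time. The $i$th change takes place in a uniformly distributed column of direction $i$. So, in some direction, at least a $2^{-n-3}/n$ fraction of the columns are mixed.

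For large $r$, some mixed column therefore has less than a quarter of its shadow covered by the shadows of obstacles. In this column, choose a cube $Q_{u'}$ outside $H$ that is adjacent to a cube inside $H$. The set $Q_{u'}\setminus F$ is covered by obstacles, which gives (i). No obstacle contains $Q_{u'}$, and $j-r\leq\delta j$ for $j\leq J$, which gives (ii). Finally, $Q_{u'}$ touches a heavy cube of some level $m$ with $r<m\leq J$, which gives (iii).
\end{proof}

\begin{theorem}\label{thm:lower}
Let $\mu$ be an $A$-computable outer measure that is strongly finite or is a finite Borel measure. Then $\err(\mu)\geq1-\rho(A)$. If $A\not\geq_T\emptyset'$, then also $\err(\mu)\geq\gamma_n$, and $\err(\mu)\geq1/2$ in the Borel case.
\end{theorem}
\begin{proof}
Let $e=\err(\mu)$. Condition~\eqref{eq:H} holds whenever $s+e<\theta<1$, so the first assertion follows from Lemma~\ref{lem:baire}.

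Suppose now that $A\not\geq_T\emptyset'$ and $e<1/2$. Choose rationals $\theta\in(e,1/2)$ and $s\in(0,\theta-e)$. We construct strings $\tau_0\sqsubset\tau_1\sqsubset\cdots$ extending $\sigma$ such that
\[\varphi(\tau_i)>1/2\qquad\text{and}\qquad\log d(\tau_i)\leq\sqrt{|\tau_i|}.\]
Lemma~\ref{lem:moves}(i) provides an arbitrarily long $\tau_0$. Given $\tau_i$, part (ii) of that lemma provides a balanced extension $u_i$, and part (i), applied to $u_i$, provides $\tau_{i+1}$. All prefixes $w$ of the limit satisfy $\log d(w)\leq\sqrt{|w|}+O(1)$, so the limit addresses a point with $\dim(x)=n$.

If $\mu$ is a Borel measure, then Lemma~\ref{lem:near} gives $\dimloc\mu(x)\leq\theta n$, so $e\geq1-\theta>1/2$, a contradiction. In either case that lemma gives $e\geq1-\theta/(1-\theta)$. Letting $\theta$ decrease to $e$, we obtain $e\geq(1-e)^2$, and thus $e\geq(3-\sqrt5)/2$.

If $n\geq2$, choose $\delta$ as in Lemma~\ref{lem:boundary}, which is possible because $\theta<1/2$. Repeat the construction, but now pass from $u_i$ to the extension $u_i'$ given by that lemma before choosing $\tau_{i+1}$. The prefixes of the limit satisfy $\log d(w)\leq\delta|w|+o(|w|)$. The limit point has $\dim(x)\geq n-\delta$ and $\dimloc\mu(x)\leq\theta n$, so $e\geq1-\delta/n-\theta$. Letting $\delta$ decrease to $\theta n/(n-1)$ and $\theta$ decrease to $e$ yields $e\geq(n-1)/(2n-1)$.
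\end{proof}

\section{Optimal Approximations}\label{sec:upper}

We begin with the construction that needs no oracle. Without strong finiteness, a compression that is discovered late can still be recorded, at a much finer scale. A related use of delay appears in Bienvenu and Merkle's work on decidable machines~\cite{BM07}.

\begin{theorem}\label{thm:computable}
There is a computable finite outer measure $\mu$, supported on $\Q^n$, such that $\dimloc\mu(x)=\dim(x)$ for all $x\in\R^n$.
\end{theorem}
\begin{proof}
Computably enumerate, without repetition, all triples $(q_i,r_i,k_i)\in\Q^n\times\N\times\N$ with $r_i\geq2$ and $\K(q_i)<k_i$. Let
\[\alpha_i=\min\{n,k_i/r_i\},\quad m_i=(i+n)r_i^2,\quad M_i=m_i^2,\quad G_i=B(q_i,2^{1-r_i})\cap2^{-M_i}\Z^n,\]
and define
\[\mu_i(E)=2^{-\alpha_im_i}\min\left\{1,\ 2^{-n(M_i-m_i)}|E\cap G_i|\right\},\qquad\mu(E)=\sup_i\mu_i(E).\]
Each $\mu_i$ is an outer measure supported on the finite set $G_i$, and $\mu_i\leq2^{-(i+n)r_i}$. So $\mu$ is a computable finite outer measure supported on $\Q^n$.

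Fix $x$. For each large $r$ there is an $i$ with $r_i=r$, $|x-q_i|<2^{-r}$, and $k_i=\K_r(x)+1$. For this $i$ we have $\mu_i(B(x,2^{-m_i}))=\Omega(2^{-\alpha_im_i})$. Hence $\dimloc\mu(x)\leq\dim(x)$.

For the converse, let $\beta<\dim(x)$. If $\alpha_i<\beta$ and $|x-q_i|<2^{2-r_i}$, then $\K_{r_i-2}(x)<k_i<\beta r_i$. Only finitely many $i$ have this property. Let $t$ exceed $M_i$ for all of them, and consider any $i$ such that $B=B(x,2^{-t})$ meets $G_i$.
\begin{itemize}
\item If $t\leq r_i$, then $\mu_i(B)\leq2^{-nt}$.
\item If $r_i<t\leq M_i$, then $|x-q_i|<2^{2-r_i}$, so $\alpha_i\geq\beta$. Therefore
\[\mu_i(B)=O\big(2^{-\alpha_im_i}\min\{1,2^{-n(t-m_i)}\}\big)=O(2^{-\beta t}).\]
\item If $t>M_i$, then $B$ contains just one point of $G_i$, and $\K_t(x)\leq nM_i+O(\log t)$. Therefore $\mu_i(B)\leq2^{-nM_i+nm_i}\leq2^{-\K_t(x)+O(\sqrt t)}$.
\end{itemize}
These bounds are uniform in $i$, so $\dimloc\mu(x)\geq\beta$.
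\end{proof}

Our two strongly finite examples are assembled from weights in the unit cube.

\begin{construction}\label{con:weights}
Let $p:\Q^n\cap[0,1)^n\to[0,\infty)$ be $A$-computable, with a finite, $A$-computable sum. The \emph{additive} outer measure of $p$ is given by
\[\mu_0(E)=\sum_{q\in E}p(q),\qquad\mu(E)=\sum_{z\in\Z^n}2^{-\|z\|_1}\mu_0(E-z),\]
where $q$ ranges over the domain of $p$. The \emph{maxitive} outer measure of $p$ is obtained by replacing both sums with suprema. In either case $\mu$ is strongly finite and $A$-computable. In the additive case it is a finite Borel measure.
\end{construction}

Only finitely many translates of $\mu_0$ matter near a given point, and a fixed integer translation changes $\K_t$ by $O(1)$. It will therefore suffice to bound the masses of balls under $\mu_0$, from below at points of $[0,1)^n$ and from above at points of $\R^n$. The upper bound that we seek is
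\begin{equation}\label{eq:goal}
\mu_0(B(x,2^{-t}))\leq2^{-\K_t(x)+ent+O(\log t)}\qquad\text{as }t\to\infty.
\end{equation}

\begin{theorem}\label{thm:additive}
Let $e\in[1/2,1]$ be rational, with $e=1$ or $e>1-\rho(A)$. There is a strongly finite, $A$-computable Borel measure $\mu$ with $\err(\mu)\leq e$ and $\Err(\mu)\leq e$.
\end{theorem}
\begin{proof}
Take $g$ from Lemma~\ref{lem:g} with $s=1-e$. For $w\in\Sigma^r$ with $r\geq1$, let
\[p(c_w)=r^{-3}2^{-enr-(1-e)g(w)},\]
and give all other points weight $0$. As $g(w)\leq nr$, the weights of level $r$ sum to $O(r^{-2})$. Let $\mu$ be the additive outer measure of $p$. If $x\in Q_w$, then
\[\mu_0(B(x,n2^{-r}))\geq p(c_w)\geq2^{-\K_r(x)-enr-O(\log r)}.\]

It remains to prove~\eqref{eq:goal}. Let $B=B(x,2^{-t})$. For $r\geq t$, the number of centers $c_w\in B$ of level $r$ with $g(w)=\ell$ is
\[O\big(\min\{2^\ell,2^{n(r-t)}\}\big)=O\big(2^{(1-e)\ell+en(r-t)}\big).\]
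Summing over $\ell\leq nr$ and $r\geq t$ gives total weight $O(2^{-ent})$. This satisfies~\eqref{eq:goal}, since $\K_t(x)\leq2ent+O(\log t)$. For $r<t$, the ball contains at most one center of level $r$, of weight at most $r^{-3}2^{-enr}$. If it contains one, then $\K_t(x)\leq nr+O(\log t)\leq enr+ent+O(\log t)$. Summing over $r$ completes the proof.
\end{proof}

To go below $1/2$ we use maxitive outer measures. We spread many small weights over a cube in such a way that every point inside is near one of them, while points outside gain little mass. For $n\geq2$ this calls for finer spacing and smaller weights near the boundary.

\begin{lemma}\label{lem:pattern}
Let $e\in[\gamma_n,1/2)$ be algebraic. From $w\in\Sigma^r$, $r\geq1$, one can compute a finite set $P_w$ of extensions of $w$ with the following properties, where the implicit constants depend only on $n$ and $e$.
\begin{enumerate}[(i)]
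\item The cubes $Q_v$ with $v\in P_w$ cover $Q_w$, and each has level $|v|\geq r/(1-e)$.
\item $\sum_{v\in P_w}2^{-en|v|}=O(r)$.
\item If $x\notin Q_w$, $v\in P_w$, $t\geq2$, and $|x-c_v|<2^{-t}$, then $\K_t(x)\leq en|v|+ent+O(\log t)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $a=n(1-e)$. If $n=1$, let $P_w$ consist of all extensions of length $\lceil r/(1-e)\rceil$. Properties (i) and (ii) are then immediate.

If $n\geq2$, then $a>1$. Let
\[f(j)=\frac{j+(n-1)r}{a},\qquad J=\frac{(n-1)r}{a-1}\geq r.\]
Then $f(r)=r/(1-e)$, $f(J)=J$, and $j\leq f(j)\leq J$ for $j\in[r,J]$. For each $y\in Q_w$, let $j$ be the largest integer in $[r,J]$ such that the cube of level $j$ containing $y$ touches the boundary of $Q_w$. Put into $P_w$ the name $v$ of the cube of level $\lceil f(j)\rceil+1$ containing $y$, and say that $v$ has \emph{type} $j$. Property (i) holds. The number of strings $v$ of type $j$ is at most
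\[2n\cdot2^{(n-1)(j-r)}\cdot2^{n(|v|-j)}=2n\cdot2^{n|v|-af(j)}=O(2^{en|v|}).\]
There are $O(r)$ types, so (ii) holds. Moreover, if $v$ has type $j$, then $c_v$ is at distance at least $2^{-j-3}$ from the complement of $Q_w$. For $j<\lfloor J\rfloor$, this is because $Q_v$ lies in a cube of level $j+1$ that does not touch the boundary. For $j=\lfloor J\rfloor$, it is because $|v|\leq j+2$.

We now prove (iii) for all $n$. Since $e\geq(3-\sqrt5)/2$, we have $(1-e)^2\leq e$, and so
\begin{equation}\label{eq:golden}
ar\leq\frac{enr}{1-e}\leq en|v|.
\end{equation}
If $t\leq r$, then (iii) follows from~\eqref{eq:golden} and $\K_t(x)\leq at+ent+O(\log t)$.

Suppose that $t>r$. The segment from $x$ to $c_v$ meets the boundary of $Q_w$, so some coordinate of $x$ is within $2^{-t}$ of a multiple of $2^{-r}$. Hence $\K_t(x)\leq(n-1)t+r+O(\log t)$, and it suffices to prove
\[(a-1)t+r\leq en|v|+O(1).\]
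For $n=1$ we have $a<1$, so the left side is at most $ar$ and~\eqref{eq:golden} applies. For $n\geq2$, let $v$ have type $j$. Then $t<j+3$, so it suffices to prove $(a-1)j+r\leq enf(j)$. Both sides are affine in $j$. At $j=r$ the inequality is the first part of~\eqref{eq:golden}. At $j=J$ it reads $nr\leq enJ$, which is equivalent to $e\geq(n-1)/(2n-1)$.
\end{proof}

Property (iii) protects the points outside a wrongly chosen cube. To protect the points inside, we allow large weights along an address only as often as actual compressions of its prefixes have been observed.

\begin{theorem}\label{thm:maxitive}
Let $e\in[\gamma_n,1/2)$ be algebraic, with $e>1-\rho(A)$. There is a strongly finite, $A$-computable outer measure $\mu$ with $\err(\mu)\leq e$.
\end{theorem}
\begin{proof}
Take $g$ from Lemma~\ref{lem:g} with $s=1-e$. The \emph{credit} $\cred(w)$ is the number of prefixes $u\sqsubseteq w$ that are printed within $|w|$ steps by a program of length at most $en|u|$. It is computable. Along an address of $x$, it tends to infinity if $\dim(x)<en$ and is bounded if $\dim(x)>en$.

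Computably enumerate the positive rationals as $\alpha_0,\alpha_1,\ldots$. By recursion on $r\geq1$, call $w\in\Sigma^r$ \emph{$i$-active} if
\begin{enumerate}[(a)]
\item $i\leq r$ and $(1-e)g(w)\leq\alpha_inr$; and
\item either $\alpha_i\geq1-2e$, or $w$ has fewer than $\cred(w)-i$ proper prefixes that are $i$-active.
\end{enumerate}
If $w$ is $i$-active for some $i$, let $\alpha(w)$ be the least of the corresponding $\alpha_i$. For each $v\in P_w$, let $w$ offer the point $c_v$ the weight
\[r^{-4}2^{-(e+\alpha(w))n|v|}.\]
Only prefixes of $v$ make offers to $c_v$. Let $p(q)$ be the largest offer made to $q$, or $0$ if there is none. By (a) and Lemma~\ref{lem:pattern}(i), $\alpha(w)n|v|\geq g(w)$. The offers made by strings of length $r$ therefore sum to at most
\[r^{-4}\sum_{w\in\Sigma^r}2^{-g(w)}\sum_{v\in P_w}2^{-en|v|}=O(r^{-2}).\]
So Construction~\ref{con:weights} applies. Let $\mu$ be the maxitive outer measure of $p$.

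We first show that $\dimloc\mu(x)\leq\dim(x)+en$. Let $x\in[0,1)^n$ and $\alpha_i>\dim(x)/n$. Infinitely many $w$ with $x\in Q_w$ satisfy (a). If $\alpha_i\geq1-2e$, they are all $i$-active. Otherwise $\dim(x)<(1-2e)n<en$, since $e>1/3$, so their credits tend to infinity. Infinitely many of them are then $i$-active, for if only finitely many were, (b) would hold for all sufficiently long ones. For each $i$-active $w$ with $x\in Q_w$, choose $v\in P_w$ with $x\in Q_v$. Then
\[\mu_0(B(x,n2^{-|v|}))\geq|v|^{-4}2^{-(e+\alpha_i)n|v|}.\]
Thus $\dimloc\mu(x)\leq(e+\alpha_i)n$, and we let $\alpha_i$ decrease to $\dim(x)/n$.

The inequality $\dimloc\mu(x)\geq\dim(x)-en$ is trivial if $\dim(x)\leq en$. So let $x\in\R^n$ have $\dim(x)>en$. To prove~\eqref{eq:goal}, consider an offer from $w$ to a point $c_v\in B(x,2^{-t})$.
\begin{itemize}
\item If $x\notin Q_w$, the offer is at most $2^{-en|v|}$, and Lemma~\ref{lem:pattern}(iii) gives the required bound.
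\item If $\alpha(w)\geq1-2e$, the offer is at most $2^{-(1-e)n|v|}$. This suffices, because
\[\K_t(x)\leq n\min\{|v|,t\}+O(\log t)\leq(1-e)n|v|+ent+O(\log t).\]
\item Otherwise $x\in Q_w$, and $w$ is $i$-active for some $i$ by the second alternative in (b). The credits along the address of $x$ are bounded, which bounds both $i$ and the number of such $w$ for each $i$. So there are only finitely many offers of this kind. Since $x\notin\Q^n$, none of them is made to a point of $B(x,2^{-t})$ when $t$ is large.\qedhere
\end{itemize}
\end{proof}

Combining the lower bounds with these constructions gives our main theorem.

\begin{theorem}\label{thm:main}
Let $n\geq1$ and $A\not\geq_T\emptyset'$. The infimum of $\err(\mu)$ over $A$-computable $\mu$ on $\R^n$ is
\begin{enumerate}[(1)]
\item $\max\{1/2,\,1-\rho(A)\}$ for finite Borel measures;
\item $\max\{\gamma_n,\,1-\rho(A)\}$ for strongly finite outer measures;
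\item $0$ for finite outer measures.
\end{enumerate}
In all three classes, $\Err(\mu)\geq1/2$. If $\rho(A)=1$, as is the case for some low $A$, then the three infima are attained, and each class has an $A$-computable member with $\Err(\mu)=1/2$.
\end{theorem}
\begin{proof}
The lower bounds are Theorems~\ref{thm:stronglower} and~\ref{thm:lower}. The upper bounds follow from Theorem~\ref{thm:additive} in (1), from Theorems~\ref{thm:additive} and~\ref{thm:maxitive} in (2), and from Theorem~\ref{thm:computable} in (3). If $\rho(A)=1$, we may take $e=1/2$ in Theorem~\ref{thm:additive} and $e=\gamma_n$ in Theorem~\ref{thm:maxitive}. Theorem~\ref{thm:rates} supplies a low oracle of this kind.
\end{proof}

Together with Theorems~\ref{thm:LL} and~\ref{thm:rates}, this identifies all the values that occur.

\begin{corollary}
As $A$ ranges over all oracles, the infimum of $\err(\mu)$ over $A$-computable strongly finite outer measures takes exactly the values in $\{0\}\cup[\gamma_n,1]$. For finite Borel measures it takes exactly the values in $\{0\}\cup[1/2,1]$. In both cases it is $0$ if and only if $A\geq_T\emptyset'$.
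\end{corollary}

\section{Point-to-Set Principles and Semicomputability}\label{sec:p2s}

The point-to-set principle~\cite{LL18} and Cutler's weak duality principle~\cite{Cutl95} bound the Hausdorff dimension of a set by a supremum of pointwise dimensions, algorithmic in the first case and local in the second. For $0<s<1$, consider
\[D_s=\{x\in\R^n\mid\dim(x)\leq sn\}.\]
The point-to-set principle shows, with the empty oracle, that $D_s$ has Hausdorff dimension at most $sn$. A finite measure whose local dimensions give any nontrivial bound for $D_s$ requires an oracle, and the covering rate says how strong that oracle must be.

\begin{corollary}
Let $0<s<1$. An $A$-computable finite Borel measure $\mu$ with $\sup_{x\in D_s}\dimloc\mu(x)<n$ exists if $\rho(A)>s$ and does not exist if $\rho(A)<s$.
\end{corollary}
\begin{proof}
If $s<s'<\rho(A)$, take $g$ from Lemma~\ref{lem:g} for $s'$. The additive outer measure of the weights $p(c_w)=|w|^{-3}2^{-g(w)}$, for $|w|\geq1$, satisfies $\dimloc\mu(x)\leq\dim(x)/s'$. Conversely, a measure as in the statement satisfies~\eqref{eq:H} for some $\theta<1$ and every positive rational below $s$. Lemma~\ref{lem:baire} then gives $\rho(A)\geq s$.
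\end{proof}

Finally, consider the strongly finite, lower semicomputable outer measures of~\cite{LL}, whose values on finite subsets of $\Q^n$ can be computably approximated from below. Within this class, any error less than $1$ already requires the halting problem.

\begin{corollary}
If $\mu$ is strongly finite and lower semicomputable and $\err(\mu)<1$, then the set $A$ of rational triples $(q,\delta,v)$ with $v<\mu(B(q,\delta))$ is Turing complete.
\end{corollary}
\begin{proof}
By strong finiteness, the mass of a ball is the supremum of the masses of its finite rational subsets, so $A$ is c.e. Since $\mu$ is $A$-computable, Theorem~\ref{thm:lower} gives $\rho(A)>0$. By choosing strings outside covers, $A$ computes from each $k$ a string of complexity at least $k$. Every c.e.\ set with this ability is complete, by the Kolmogorov complexity form of Arslanov's criterion~\cite{KMS}.
\end{proof}

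\end{document}
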